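\documentclass[10pt,final,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ahex}{\alpha_{\mathrm{hex}}}
\newcommand{\arsa}{\alpha_{\mathrm{rsa}}}
\begin{document}

\title{Selfish Spectrum Access in Uniformly Dense Networks with Many Channels: The Heavy-Load Price of Anarchy and a Self-Organizing Route to the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter compares selfish channel selection with optimal frequency planning in the load-aware spectrum access game of Xu \emph{et al.} Cells are placed uniformly at random in a large fixed square with wrap-around. The numbers of cells and channels tend to infinity, and each cell needs a vanishing share of the channels. We find the minimum aggregate interference at every load. We prove that the price of anarchy tends to $2\pi/\sqrt3\approx3.63$ as the region and the load grow: the worst pure Nash equilibrium is asymptotically no better than random selection. This loss is avoidable. If the cells are switched on in random order and play best responses with random tie-breaking, the heavy-load ratio to the optimum is at most the density of the hexagonal packing divided by that of random sequential adsorption. This quotient is provably at most $3$ and numerically about $1.66$. If, during the start-up, the cells also hop to randomly sensed idle channels at a sufficiently high rate, the equilibrium reached is arbitrarily close to optimal at every load. The rate depends only on the desired accuracy. No cell uses location information or makes a switch that raises its own interference.
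\end{abstract}

\begin{IEEEkeywords}
Small cell networks, dynamic spectrum access, potential game, price of anarchy, random sequential adsorption.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{ense} small cell networks cannot be planned site by site, so each cell has to choose its own channels. Xu \emph{et al.} \cite{Xu} modeled this as a graphical game in which a cell selects as many channels as its load requires and pays for every overlap with a neighbor. They showed that best response (BR) updates converge to a pure Nash equilibrium (NE), and that no NE has more interference than random selection has on average. In their simulations, BR did much better than random selection and came close to the best equilibrium found.

Two questions remain: i) their bound does not refer to the optimum, so it does not say how much is lost by giving up planning, and ii) the advantage over random selection is only observed, in small networks. It is not known whether it survives densification, or whether selfish cells can match a hexagonal reuse plan.

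We answer both questions for uniform random deployments with wrap-around, in the limit of many channels defined in Section II. Let $\rho$ be the number of channel uses per channel and per unit area, with the interference range as the unit of length. The contributions are:
\begin{enumerate}
\item We determine the optimum for every $\rho$. In a large region under heavy load, its interference per channel use is asymptotic to $\frac{\sqrt3}{2}\rho$. We construct exact equilibria whose interference per channel use is asymptotic to $\pi\rho$. Hence the bound of \cite{Xu} is asymptotically attained in typical networks, and the price of anarchy tends to $2\pi/\sqrt3$.
\item We analyze BR from a silent network whose cells are switched on in random order, with random tie-breaking. The reuse density achieved before the first conflict is preserved at all higher loads. This bounds the heavy-load ratio to the optimum by a packing constant, which is at most $3$ and numerically about $1.66$.
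\item We show that hops to idle channels during this start-up bring the interference within $\epsilon$ times (optimum $+$ total load) of the optimum, at every load and in every large enough region. The required sensing rate depends only on $\epsilon$.
\end{enumerate}

Efficiency bounds are known for related games. For unit loads, the number of conflict-free edges has price of anarchy $M/(M-1)$ with $M$ channels \cite{Kun}, which gives no multiplicative bound on the interference. Other objectives have constant bounds on unit disk graphs \cite{Hall} or degree-dependent bounds \cite{Chen}. The closest geometric results concern proper \cite{McD} and improper \cite{Kang} colorings of dense random unit disk graphs. They show that hexagonal reuse is asymptotically optimal, and $2\pi/\sqrt3$ arises there as the ratio of maximum degree to chromatic number. Our Theorem \ref{th:opt} and the upper bound in Theorem \ref{th:poa} adapt that reasoning. The new steps are: i) exact equilibria that meet the upper bound, ii) an inequality that carries light-load performance to every load, and iii) near-optimality of a learning rule with no uphill moves. Step ii) is similar in spirit to the greedy extension of a good seed for dense max-cut \cite{MS}. Step iii) uses the free energy method of Holley \cite{Holley}. The idea that random placement maximizes an entropy, and therefore packs well, appears in \cite{SZ,Stolyar} for systems with hard packing constraints.

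Section II gives the model. Section III analyzes the equilibria and the learning algorithm. Section IV evaluates the formulas and discusses their scope, and Section V concludes.

\section{System Model and Problem Formulation}
There are $N$ small cell access points (SAPs) and $M$ channels. The positions $x_1,\dots,x_N$ are independent and uniform on the torus $\TT$ of side $L\ge4$. Two SAPs are neighbors if their distance is less than $1$, and $\mathcal J_n$ is the set of neighbors of SAP $n$. SAP $n$ has a deterministic load $K_n\in\{1,\dots,M\}$ and selects a set $a_n$ of $K_n$ channels. Its interference level is $s_n=\sum_{j\in\mathcal J_n}|a_n\cap a_j|$. The problem posed in \cite{Xu} is
\begin{equation}
P1:\qquad I^*=\min_a I(a),\qquad I(a)=\sum_n s_n .
\end{equation}

Write $W=\sum_nK_n$ and $K_{\max}=\max_nK_n$. Unless stated otherwise, $L$ and $\rho>0$ are fixed and limits are taken in the \emph{many-channel regime}
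\begin{equation}\label{eq:regime}
M\to\infty,\qquad K_{\max}/M\to0,\qquad W/(ML^2)\to\rho .
\end{equation}
``With high probability'' (w.h.p.) means with probability tending to one.

A \emph{pattern} is a finite multiset $P$ of points of $\TT$. Let $h_P(y)$ be the number of its points at distance less than $1$ from $y$. Let $e(P)$ be the number of its pairs at distance less than $1$, and call $P$ a \emph{packing} if $e(P)=0$. If $P_c$ is the pattern of the SAPs using channel $c$, then
\begin{equation}\label{eq:channels}
I(a)=2\sum_ce(P_c),\qquad \sum_c|P_c|=W .
\end{equation}

Let $p_L$ be the largest number of points of $\TT$ with all distances greater than $1$, and let $\alpha_L=p_L/L^2$. The Thue--Fejes T\'oth theorem \cite{FT} says that a planar set with all distances at least $1$ has at most $\ahex=2/\sqrt3$ points per unit area. Thus $\alpha_L\le\ahex$. Square pieces of slightly dilated hexagonal lattices show that $\alpha_L\to\ahex$ as $L\to\infty$.

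The results are expressed through the function
\begin{equation}\label{eq:T}
T_\alpha(\rho)=\frac2\rho\sum_{j\ge1}(\rho-j\alpha)^+ .
\end{equation}
With $u=\rho/\alpha$ and $k=\lfloor u\rfloor$, it equals $2k-k(k+1)/u$. It is nondecreasing and $2$-Lipschitz in $u$, and
\begin{equation}\label{eq:Tb}
\rho/\alpha-1\le T_\alpha(\rho)\le\rho/\alpha .
\end{equation}

\section{Equilibrium Efficiency and Distributed Learning Algorithm}
We first find the best and the worst equilibria, and then study which equilibria learning selects.

\subsection{Best and Worst Equilibria of the Graphical Game}
\noindent\textbf{Definition 1 (Nash equilibrium)}. A profile is an NE if no SAP $n$ can lower $s_n$ by changing $a_n$. Equivalently, every SAP holds $K_n$ least interfered channels. The \emph{price of anarchy} is the maximum of $I(a)/I^*$ over all NE $a$.

We use two facts from \cite{Xu}. First, $-I/2$ is an exact potential, so the optimum is an NE and BR updates decrease $I$. Second, a best response is at least as good as a uniformly random selection, so every NE satisfies
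\begin{equation}\label{eq:xu}
I(a)\le\frac1M\sum_n\sum_{j\in\mathcal J_n}K_nK_j .
\end{equation}

The following lemma lets us prescribe the pattern of every channel.

\begin{lemma}\label{lem:real}
Fix $\delta>0$ and a finite family of patterns without repeated points. Assign a member of the family to each channel so that the sizes add up to $W$. Then w.h.p. there is a profile in which every $P_c$ is obtained from a translate of its assigned pattern by moving each point by less than $\delta$.
\end{lemma}
\begin{IEEEproof}
Decrease $\delta$ so that distinct points of each pattern are more than $2\delta$ apart. Translate the $M$ patterns independently and uniformly, and call the resulting $W$ points slots. Replace SAP $n$ by $K_n$ copies. Divide $\TT$ into $q$ equal squares of diameter less than $\delta/2$. The numbers of slots and of copies in a square have mean $W/q$, and variances $O(M)$ and at most $K_{\max}W$, respectively. Hence w.h.p. all these numbers are $W/q+o(W)$.

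Join each copy to the slots in its own square and the adjacent squares. A nonempty set of copies meeting $m<q$ squares is joined to all slots of at least $m+1$ squares. A set meeting every square is joined to all slots. By Hall's theorem there is a perfect matching. Matched points are less than $\delta$ apart, so the copies of one SAP receive distinct channels.
\end{IEEEproof}

\begin{theorem}\label{th:opt}
For all $M$ and all loads, almost surely $I^*\ge2\sum_{j\ge1}(W-jMp_L)^+$. In the regime (\ref{eq:regime}), equality holds w.h.p., and so $I^*/W\to T_{\alpha_L}(\rho)$ in probability.
\end{theorem}
\begin{IEEEproof}
Let $g(m)=\sum_{j\ge1}(m-jp_L)^+$. Almost surely no two SAPs are at distance exactly $1$, so every packing of SAPs has at most $p_L$ points. Remove a maximal packing from $P_c$. Every remaining point has a neighbor in it. Repeating this gives Tur\'an's bound $e(P_c)\ge g(|P_c|)$. By (\ref{eq:channels}) and convexity, $I^*\ge2Mg(W/M)$.

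Conversely, take $p_L$ sites at distances greater than $1$, and spread $m$ distinct points as evenly as possible over tiny clusters at these sites. This pattern has $e=g(m)$, also after a small perturbation. Apply Lemma \ref{lem:real} to such patterns of sizes $\lfloor W/M\rfloor$ and $\lfloor W/M\rfloor+1$. Since $g$ is linear between consecutive integers, the resulting profile has $I=2Mg(W/M)$.
\end{IEEEproof}

\noindent\textbf{Definition 2 (Stable pattern)}. For an integer $\theta\ge1$, a pattern $P$ is \emph{$\theta$-stable} if $h_P\ge\theta$ everywhere and every point of $P$ has at most $\theta$ other points of $P$ at distance at most $1$.

By compactness, stability survives small perturbations of the points. If every $P_c$ is $\theta$-stable, then each SAP sees interference at most $\theta$ on its own channels and at least $\theta$ on all others. The profile is then an NE, and $I\ge(\theta-1)W$. To make this large, we need a stable pattern with only about $\theta/\pi$ points per unit area. It comes from a fine lattice in which a disk centered at a lattice point contains the fewest lattice points.

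\begin{lemma}\label{lem:lattice}
For every $\epsilon\in(0,1)$ there are an integer $k$ and a number $L_0$ with the following property. For $L\ge L_0$ there is a set $\Lambda\subset\TT$ such that $h_\Lambda\ge k$ everywhere, each point of $\Lambda$ has exactly $k-1$ other points at distance at most $1$, and $(1-\epsilon)\pi|\Lambda|\le kL^2$.
\end{lemma}
\begin{IEEEproof}
We work in the plane first. Let $\ell(y)=\sqrt{(1-y^2)^+}$. For an integer $s\ge2$, put $\ell_i=\ell(i/s)$ and $F(y)=\sum_{i\in\mathbb Z}\ell(y-i/s)$. Since $2F(0)/s$ is a Riemann sum for $\pi$, we can fix $s$ with $2F(0)/s>(1-\epsilon)\pi$.

The function $F$ is even, has period $1/s$, and is strictly concave on $[0,1/s]$. Hence $F(y)>F(0)$ for $0<y\le1/(2s)$. On $[0,1/(2s)]$, the terms with $|i|<s$ are Lipschitz with some constant $C_s$, and the term $i=s$ is at least $\sqrt y$. Therefore, for some $c_s>0$,
\begin{equation}\label{eq:cusp}
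F(y)\ge F(0)+c_s\sqrt y\qquad(0\le y\le1/(2s)).
\end{equation}

By Dirichlet's simultaneous approximation theorem, there are arbitrarily large integers $q$, and integers $m_i$, with $|q\ell_i-m_i|<\ell_{s-1}/8$ for all $|i|<s$. Put $t=q-1/8$. Since $\ell_{s-1}\le\ell_i\le1$,
\begin{equation}\label{eq:dir}
m_i-\tfrac14<t\ell_i<m_i\qquad(|i|<s).
\end{equation}
Consider the lattice $t^{-1}\mathbb Z\times s^{-1}\mathbb Z$. The open unit disk at the origin contains exactly $k=\sum_{|i|<s}(2m_i-1)$ of its points, and $2tF(0)-2s\le k\le2tF(0)$.

We claim that, for large $q$, every open unit disk contains at least $k$ lattice points. By symmetry, assume that its center has second coordinate $y\in[0,1/(2s)]$.
\begin{itemize}
\item If $y\le1/(4C_st)$, then (\ref{eq:dir}) shows that the chord in row $i$ is longer than $(2m_i-1)/t$ for each $|i|<s$. It thus contains at least $2m_i-1$ lattice points.
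\item Otherwise the disk, which meets $2s$ rows, contains at least $2tF(y)-2s$ points. By (\ref{eq:cusp}), this is at least $k+c_s\sqrt{t/C_s}-2s\ge k$.
\end{itemize}
Fix $q$ so large that the claim holds and $k\ge(1-\epsilon)\pi ts$. Note that $ts$ is the density of the lattice.

The distance from a point of the plane to its $k$-th nearest lattice point is continuous and periodic, so its maximum is some $r<1$. For large $L$ we can stretch the two axes by factors in $(1,1/r)$ so that both lattice spacings divide $L$. Every open unit disk still contains at least $k$ points. The closed unit disk at a lattice point now contains exactly $k$, and the density has decreased. Let $\Lambda$ be the projection to $\TT$.
\end{IEEEproof}

\begin{theorem}\label{th:poa}
i) Fix $L$ and let $K_{\max}/W\to0$, with any number of channels. Then w.h.p. every NE satisfies
\begin{equation}\label{eq:upper}
I(a)\le(1+o(1))\frac{\pi W^2}{ML^2}\le\Big(\frac{2\pi}{\sqrt3}+o(1)\Big)(I^*+W).
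\end{equation}
ii) For every $\epsilon\in(0,0.1]$ there are $k$ and $L_0$ such that, for $L\ge L_0$ and every $\rho$, in the regime (\ref{eq:regime}) there is w.h.p. an NE with $I(a)/W\ge(1-\epsilon)\pi\rho-k-1$.

Consequently, for every $\epsilon>0$ and all sufficiently large fixed $L$ and $\rho$, the price of anarchy in the regime (\ref{eq:regime}) is w.h.p. within $\epsilon$ of $2\pi/\sqrt3$.
\end{theorem}
\begin{IEEEproof}
i) On the torus, the adjacency events are pairwise independent and have probability $\pi/L^2$. The double sum in (\ref{eq:xu}) therefore has mean at most $\pi W^2/L^2$ and variance at most $2(K_{\max}W)^2=o(W^4)$. This gives the first inequality. Theorem \ref{th:opt} and (\ref{eq:Tb}) give $I^*+W\ge W^2/(\ahex ML^2)$, and hence the second.

ii) Take $k$ and $\Lambda$ from Lemma \ref{lem:lattice}, with $L\ge7$. Let $m$ be the largest integer with $m|\Lambda|<\rho L^2$, and put $\theta=mk$. Then $\theta\ge(1-\epsilon)\pi\rho-k$. If $m=0$ there is nothing to prove, so let $m\ge1$.

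Let $S$ be the square grid with $\lceil L\rceil-1$ points per side. Its spacing lies in $(1,\sqrt2)$. The following three patterns are $\theta$-stable:
\begin{itemize}
\item $m$ copies of $\Lambda$, of size $q_0=m|\Lambda|$;
\item $\theta$ copies of $S$, of size $q_1=\theta|S|$;
\item $\theta$ copies of $S$ with one more point at one site, of size $q_1+1$.
\end{itemize}
Perturb them slightly to separate repeated points. We have
\[
q_0<\rho L^2\le2m|\Lambda|\le\frac{2\theta L^2}{0.9\pi}<\theta(L-1)^2\le q_1 .
\]
Write $W-Mq_0=M_1(q_1-q_0)+r$ with integers $M_1$ and $0\le r<q_1-q_0$. For large $M$ we have $r\le M_1\le M$. Assign the three patterns to $M-M_1$, $M_1-r$ and $r$ channels, respectively. The sizes add up to $W$. By Lemma \ref{lem:real}, w.h.p. there is a profile in which every channel is $\theta$-stable. It is an NE with $I\ge(\theta-1)W$.

The last assertion follows from i), ii), Theorem \ref{th:opt} and (\ref{eq:Tb}), since $\pi\alpha_L\to2\pi/\sqrt3$.
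\end{IEEEproof}

Theorem \ref{th:poa} has two consequences:
\begin{itemize}
\item Random selection has mean interference $(\pi\rho+o(1))W$. Thus, under heavy load, convergence to an NE does not by itself guarantee any constant-factor gain over random selection.
\item A better guarantee for BR learning must depend on how the learning is started.
\end{itemize}

\subsection{Best Response Learning with a Gradual Start-up}
Algorithm 1 places a start-up phase before the algorithm of \cite{Xu}. Since the positions are independent and identically distributed, the order of the indices acts as a random activation order. Time is measured by the load density switched on so far. The parameter $R\ge0$ is a sensing rate, and $R=0$ is plain BR from a silent network.

\medskip
\noindent\rule{\linewidth}{1pt}\\
\emph{\textbf{Algorithm 1}: Best response with gradual start-up}\\
\rule{\linewidth}{0.5pt}\\
\textbf{1) Activation.} All SAPs are initially silent. At time $\tau_n=(K_1+\dots+K_n)/(ML^2)$, SAP $n$ selects $K_n$ least interfered channels, breaking ties uniformly at random.\\
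\textbf{2) Hopping.} Until time $\tau_N$, each active SAP runs a Poisson clock of rate $R$ for each channel that it holds. When a clock rings, the SAP senses one uniformly random channel. If neither it nor a neighbor uses that channel, it exchanges the held channel for the sensed one.\\
\textbf{3) Completion.} After time $\tau_N$, the SAPs run the autonomous BR algorithm of \cite{Xu} until they reach an NE.\\
\rule{\linewidth}{1pt}
\medskip

We first construct the limiting law $\nu_t$ of the pattern of one channel. Write $\nu(f)$ for the mean of $f$ under $\nu$, and $P+y$ and $P-x$ for insertion and deletion of a point. Let $\chi^j_y(P)=\mathbf 1\{h_P(y)\le j\}$ and $\nabla_yf(P)=f(P+y)-f(P)$, and define
\[
\mathcal B_jf=\int_\TT\chi^j_y\,\nabla_yf\,dy,\qquad
\mathcal Df(P)=\sum_{x\in P}\big(f(P-x)-f(P)\big),\qquad
z_j(t)=\frac1{L^2}\int_\TT\nu_t(\chi^j_y)\,dy .
\]
Start from the empty pattern at time $t_{-1}=0$. For $j=0,1,\dots$, \emph{stage} $j$ runs from $t_{j-1}$ to the first time $t_j\ge t_{j-1}$ at which $z_j=0$. During this stage,
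\begin{equation}\label{eq:ode}
\frac{d}{dt}\nu_t(f)=\frac{\nu_t(\mathcal B_jf)}{z_j(t)}+\mathbf 1\{j=0\}\,R\big[t\,\nu_t(\mathcal B_0f)+z_0(t)\,\nu_t(\mathcal Df)\big].
\end{equation}

To see that this is well defined, divide $\TT$ into $Q$ \emph{tiles} of diameter less than $1$. In stage $j$ a tile holds at most $j+1$ points, so the operators are bounded. Thus (\ref{eq:ode}) is a locally Lipschitz equation in total variation norm while $z_j>0$. Its unique solution is the law of a jump process with insertions and, in stage $0$, deletions. Taking $f(P)=|P|$ shows that the mean size is $tL^2$, so each stage has finite length. The speed in total variation is at most $2+4Rt$. Hence $\nu_t$ has a limit at the end of the maximal interval of existence, and this limit has $z_j=0$.

The construction has the following properties.
\begin{itemize}
\item By uniqueness, $\nu_t$ is translation invariant. Thus $\nu_t(\chi_y^j)=z_j(t)$ for every $y$.
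\item Given the number of points, their positions have a density under $\nu_t$.
\item For $t\ge t_j$, almost every pattern has $h_P\ge j+1$ almost everywhere.
\end{itemize}
The times $t_j$ depend only on $R$ and $L$. Stage $0$ produces packings, so $t_0$ is the load density served without interference. The next lemma shows that it controls all later stages.

\begin{lemma}\label{lem:ratchet}
We have $\nu_t(e)=L^2\sum_{j\ge0}(t-t_j)^+$. Moreover, $t_j\ge(j+1)t_0$ for all $j$, and $t_0\ge\ahex/3$.
\end{lemma}
\begin{IEEEproof}
A point inserted in stage $j$ almost surely has exactly $j$ neighbors. So $\frac{d}{dt}\nu_t(e)=jL^2$ in that stage, which gives the formula.

At time $t_j$, almost surely $h_P\ge j+1$ almost everywhere, and no two points of $P$ are at distance exactly $1$. The function $h_P$ is then constant near each $x\in P$. Hence $h_P(x)\ge j+1$, so $x$ has at least $j$ neighbors. This gives $2e(P)\ge j|P|$, and taking means gives $2\sum_{i=0}^{j-1}(t_j-t_i)\ge jt_j$. Equivalently,
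\begin{equation}
j\,t_j\ge2(t_0+\dots+t_{j-1}).
\end{equation}
By induction, the right side is at least $j(j+1)t_0$.

Finally, at time $t_0$ the closed unit disks around $P$ cover $\TT$. By Kershner's theorem \cite{Kershner}, a covering of the plane by unit disks has at least $2/\sqrt{27}=\ahex/3$ centers per unit area.
\end{IEEEproof}

In particular, $\nu_t$ is defined for all $t$. Let $\mu_t$ be the empirical distribution of the $M$ patterns $P_c$ at time $t$ of Algorithm 1.

\begin{lemma}\label{lem:mf}
Fix $R\ge0$. In the regime (\ref{eq:regime}), the sizes of the patterns during the start-up are bounded, and $\E|\mu_{\tau_N}(f)-\nu_\rho(f)|\to0$ for every bounded measurable $f$.
\end{lemma}
\begin{IEEEproof}
A channel selected at an activation has interference at most $W/(M-K_n+1)=O(1)$, and the target of a hop has none. So the number of points of a channel in any tile stays bounded. We restrict all functions to patterns of bounded size.

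To \emph{pin} an SAP means to fix its position arbitrarily, leaving the others independent and uniform. For $t<\rho$, define
\[
\Delta_{M,k}(t)=\sup\E|\mu_t(f)-\nu_t(f)|,\qquad \Delta(t)=\sup_k\limsup_{M\to\infty}\Delta_{M,k}(t).
\]
The first supremum is over measurable $f$ with $|f|\le1$ and over all pinnings of at most $k$ SAPs. In a time interval of length $v$, the expected fraction of channels that change is $O(v+K_{\max}/M)$. Hence $\Delta_{M,k}$ is Lipschitz up to an additive $o(1)$, uniformly in $k$. It follows that $\Delta$ is continuous, and that it suffices to prove $\Delta=0$.

We use induction on the stages. Suppose that $\Delta(s)=0$ at $s=t_{j-1}$, and fix $t^*$ with $s<t^*<\min(t_j,\rho)$. On $[s,t^*]$, the function $z=z_j$ is bounded below by a positive constant. Below, $C$ denotes constants independent of $M$, $k$ and $f$, and the terms $o(1)$ are uniform over $f$ and over pinnings for fixed $k$. For $t\in[s,t^*]$, write $\mu_t(f)-\mu_s(f)$ as a martingale plus the compensators of the activations and of the hops. Here each position is revealed at its activation. The martingale has second moment $O(\sum_nK_n^2/M^2+1/M)=o(1)$. Activations of pinned SAPs contribute $o(1)$.

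\emph{Activations.} Let an unpinned SAP $n$ be activated at time $u$ and position $y$. Let $A$ and $A^-$ be the sets of channels with $h_{P_c}(y)\le j$ and $h_{P_c}(y)<j$, respectively. Put $\phi=|A|/M=\mu_{u-}(\chi_y^j)$. The SAP selects $l_n=\min(|A^-|,K_n)$ channels from $A^-$, and we call these selections \emph{low}. Let $K_nq_c$ be the probability that it selects $c$. For large $M$,
\begin{equation}\label{eq:q}
\sum_c\Big|q_c-\frac{\mathbf 1\{c\in A\}}{Mz}\Big|\le\frac{2l_n}{K_n}+\frac{3|\phi-z|}{z}.
\end{equation}
Indeed, if $\phi<z/2$, the left side is at most $3/2$. Otherwise $|A|\ge K_n$, and the uniform distribution on $A$ has $\ell^1$ distance $|\phi-z|/z$ from $\mathbf 1_A/(Mz)$. Its distance from $q$ is at most $2l_n/K_n$. This is trivial if $l_n=K_n$. If $l_n<K_n$, it holds because $q$ equals $1/K_n$ on $A^-$, is constant on $A\setminus A^-$, and vanishes outside $A$.

The position $y$ is independent of $\mu_{u-}$, so $\E|\phi-z|\le\Delta_{M,k}(u)+o(1)$. The conditional mean of the jump of $\mu(f)$ is $(\tau_n-\tau_{n-1})\int\sum_cq_c\nabla_yf(P_c)\,dy$. Apply (\ref{eq:q}), replace $\mu_{u-}(\mathcal B_jf)$ by $\nu_u(\mathcal B_jf)$, and sum over $n$. The compensator of the activations is then $\int_s^t\nu_u(\mathcal B_jf)/z(u)\,du$, up to an error of mean absolute value at most
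\begin{equation}\label{eq:err}
C\int_s^t\Delta_{M,k}(u)\,du+\frac CM\,\E\sum_{s<\tau_n\le t}l_n+o(1),
\end{equation}
where the sum is over unpinned SAPs.

\emph{Hops.} At time $u$, their compensator grows at the rate
\[
\frac RM\sum_{\tau_n\le u}\Big[K_n\,\mu_u(\chi^0_{x_n}\nabla_{x_n}f)+\mu_u(\chi^0_{x_n})\sum_{c\in a_n}\big(f(P_c-x_n)-f(P_c)\big)\Big].
\]
Conditioning on $x_n$ pins one more SAP. So replacing both occurrences of $\mu_u$ by $\nu_u$ causes a mean error of at most $C\Delta_{M,k+1}(u)$. After this replacement, the first part is a sum of independent terms. By its variance, it equals $Ru\,\nu_u(\mathcal B_0f)+o(1)$ in mean. The second part is $Rz_0(u)\mu_u(\mathcal Df)$, and we replace $\mu_u$ by $\nu_u$ once more. The result is the last term of (\ref{eq:ode}). For $j\ge1$ both parts vanish, because $z_0(u)=0$.

\emph{Low selections.} There are none if $j=0$, so let $j\ge1$. Call a channel \emph{deficient} if $\{h_{P_c}<j\}$ has positive area. Almost surely, the low selections of unpinned SAPs go to deficient channels. A channel can become deficient only by losing a point in a hop. While it loses no point, it receives at most $jQ$ low selections, since each needs a tile with fewer than $j$ points. Hence $\sum l_n$ is at most $jQ$ times the sum of the number of deficient channels at time $s$ and the number of hops in $[s,t]$. Since $\nu_s$ gives no mass to deficient patterns and $z_0=0$, the means of these two numbers are at most $M\Delta_{M,k}(s)$ and $RW\int_s^t\Delta_{M,k+1}(u)\,du$.

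Inserting this in (\ref{eq:err}) and comparing with (\ref{eq:ode}) gives
\[
\Delta_{M,k}(t)\le C\Delta_{M,k}(s)+C\int_s^t\Delta_{M,k+1}(u)\,du+o(1).
\]
By Fatou's lemma, $\Delta(t)\le C\int_s^t\Delta(u)\,du$. Gronwall's inequality gives $\Delta=0$ on $[s,t^*]$. Continuity extends this to the end of the stage.
\end{IEEEproof}

In \emph{random sequential adsorption} (RSA), points arrive in the plane as a space-time Poisson process of unit intensity. A point is kept unless a previously kept point lies at distance less than $1$ \cite{Penrose}. Let $\arsa$ be the final number of kept points per unit area. Simulations give $\pi\arsa/4\approx0.547$ \cite{ZT}, so that $\ahex/\arsa\approx1.66$.

\begin{theorem}\label{th:br}
Fix $R\ge0$. In the regime (\ref{eq:regime}), the value of $I/W$ at the end of the start-up converges in probability to $\frac2\rho\sum_{j\ge0}(\rho-t_j)^+$. The NE $a$ reached by Algorithm 1 satisfies w.h.p.
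\begin{equation}\label{eq:br}
I(a)/W\le T_{t_0}(\rho)+o(1).
\end{equation}
Here $t_0\ge\ahex/3$, and for $R=0$ we have $\liminf_{L\to\infty}t_0\ge\arsa$. Consequently, for $R=0$, every $\epsilon>0$ and all sufficiently large fixed $L$ and $\rho$, w.h.p. $I(a)/I^*\le\min\{3,\ahex/\arsa\}+\epsilon$.
\end{theorem}
\begin{IEEEproof}
At the end of the start-up, $I=2M\mu_{\tau_N}(e)$. Lemmas \ref{lem:ratchet} and \ref{lem:mf} give the limit and bound it by $T_{t_0}(\rho)$. Step 3 only decreases $I$, which proves (\ref{eq:br}).

For $R=0$, the time change $dv=dt/z_0(t)$ turns stage $0$ into RSA on $\TT$. So $t_0$ is the mean final density of that process. The fate of a point arriving before time $v$ depends only on the points reachable from it by chains with steps shorter than $1$ and decreasing arrival times. The expected number of such chains with $m$ steps is at most $(\pi v)^m/m!$. For fixed $v$, the mean densities on $\TT$ and in the plane therefore differ by $o(1)$ as $L\to\infty$. Letting $v\to\infty$ gives $\liminf t_0\ge\arsa$. The last assertion follows from Theorem \ref{th:opt} and (\ref{eq:Tb}).
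\end{IEEEproof}

\subsection{Near-Optimality with Idle-Channel Hopping}
Theorems \ref{th:opt} and \ref{th:br} involve the same function $T$. To approach the optimum at every load, it is therefore enough to push the single number $t_0$ toward $\ahex$.

Let $\sigma$ be the measure on packings that equals $dx_1\cdots dx_k/k!$ on packings of size $k$. For $\lambda>0$, let $\Xi(\lambda)=\int\lambda^{|P|}d\sigma$, and let $\gamma_\lambda$ be the law with density $\lambda^{|P|}/\Xi(\lambda)$. It is the Poisson process of intensity $\lambda$ conditioned to be a packing. Unless stated otherwise, double integrals below range over the pairs $(P,y)$ for which $P+y$ is a packing. By symmetry,
\begin{equation}\label{eq:mecke}
\int\sum_{x\in P}g(P-x,x)\,d\gamma_\lambda=\lambda\iint g(P,y)\,dy\,d\gamma_\lambda .
\end{equation}
Let $\psi(a,b)=(a-b)\log(a/b)$. For a law $\nu=w\gamma_\lambda$, define
\[
H(\nu|\gamma_\lambda)=\int w\log w\,d\gamma_\lambda,\qquad
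\mathcal E_\lambda(\nu)=\lambda\iint\psi\big(w(P+y),w(P)\big)\,dy\,d\gamma_\lambda .
\]

We use Wu's inequality \cite{Wu}. If $\Pi$ is the Poisson process of intensity $\lambda$ on a region $B$ of finite area and $F\ge1$ is bounded, then
\begin{equation}\label{eq:wu}
\Pi(F\log F)-\Pi(F)\log\Pi(F)\le\lambda\int\!\!\int_B\varphi\big(F(P+y),F(P)\big)\,dy\,d\Pi .
\end{equation}
Here all pairs $(P,y)$ are included, and $\varphi(a,b)=a\log(a/b)-a+b\le\psi(a,b)$.

\begin{lemma}\label{lem:lsi}
For all $\bar\lambda,\kappa>0$ there are $C$ and $L_1$ such that
\[
H(\nu|\gamma_\lambda)\le\kappa L^2+C\,\mathcal E_\lambda(\nu)
\]
whenever $L\ge L_1$, $\lambda\le\bar\lambda$, and $w$ lies between two positive constants.
\end{lemma}
\begin{IEEEproof}
First consider the same objects $\gamma,w,H,\mathcal E$ for packings of a measurable subset $B$ of a square of side at most $2\ell$. Constants $C_i$ depend only on $\ell$ and $\bar\lambda$. The number of points is bounded by such a constant. From $(a-b)^2\le(a+b)\psi(a,b)$, the Cauchy--Schwarz inequality and (\ref{eq:mecke}),
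\[
V:=\lambda\iint|w(P+y)-w(P)|\,dy\,d\gamma\le C_1\sqrt{\mathcal E}.
\]
Let $A_k=\int_{|P|=k}|w-w(\emptyset)|\,d\gamma$. Then $A_0=0$, and (\ref{eq:mecke}) gives $kA_k\le V+\lambda|B|A_{k-1}$. Since $w$ has mean one,
\[
\int|w-1|\,d\gamma\le2\sum_kA_k\le C_2\sqrt{\mathcal E}.
\]
Apply (\ref{eq:wu}) with $F=\max(w,1)$ on packings and $F=1$ elsewhere. On packings, $\Pi\le\gamma\le e^{\lambda|B|}\Pi$. The pairs with $P+y$ a packing contribute at most $\mathcal E$. For all other pairs, the integrand is $\varphi(1,F(P))\le F(P)-1$. Also $\Pi(F-1)\le\min(1,C_2\sqrt{\mathcal E})$. Therefore
\begin{equation}\label{eq:block}
H\le e^{\lambda|B|}\,\Pi(F\log F)\le C_3(\mathcal E+\sqrt{\mathcal E})\le1+C_4\mathcal E .
\end{equation}

Now let $L\ge\ell$, and divide $\TT$ into at most $(L/\ell)^2$ equal squares $B_i$ with side in $[\ell,2\ell]$. Let $\Pi=\bigotimes_i\Pi_i$ be the Poisson process of intensity $\lambda$ on $\TT$. Let $q$ and $q_i$ be the probabilities of a packing under $\Pi$ and $\Pi_i$, so that $q\le\prod_iq_i$. Given a packing $\omega$ outside $B_i$, let $\nu_i^\omega$ and $\gamma_i^\omega$ be the conditional laws in $B_i$. Let $q_i^\omega$ be the $\Pi_i$-probability of a packing compatible with $\omega$. Requiring the boundary strip of width $1$ to be empty shows that $q_i^\omega\ge e^{-8\lambda\ell}q_i$.

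Tensorization of entropy for product measures \cite[Ch.~4]{BLM} states that $H(\nu|\Pi)\le\sum_i\E_\nu H(\nu_i^\omega|\Pi_i)$. Hence
\[
H(\nu|\gamma_\lambda)=H(\nu|\Pi)+\log q\le\sum_i\E_\nu\Big[H(\nu_i^\omega|\gamma_i^\omega)+\log\frac{q_i}{q_i^\omega}\Big].
\]
Apply (\ref{eq:block}) to the part of $B_i$ at distance at least $1$ from $\omega$. Since $\psi$ is homogeneous of degree one, the means of the conditional forms add up to $\mathcal E_\lambda(\nu)$. We obtain $H(\nu|\gamma_\lambda)\le(L/\ell)^2(1+8\bar\lambda\ell)+C_4\mathcal E_\lambda(\nu)$. Choose $\ell$ large.
\end{IEEEproof}

\begin{theorem}\label{th:hop}
For every $\epsilon\in(0,0.1]$ there are $R_0$ and $L_0$, depending only on $\epsilon$, such that $t_0>\ahex-\epsilon$ for all $R\ge R_0$ and $L\ge L_0$. For such fixed $R$ and $L$ and every $\rho>0$, in the regime (\ref{eq:regime}) the NE $a$ reached by Algorithm 1 satisfies w.h.p.
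\begin{equation}\label{eq:final}
I(a)\le I^*+3\epsilon\,(I^*+W).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Suppose that $t_0\le\ahex-\epsilon$. Write $z=z_0$, and let $u_t$ be the density of $\nu_t$ with respect to $\sigma$. For $0<t<t_0$, define
\[
G(t)=\frac1{L^2}\min_{\lambda>0}H(\nu_t|\gamma_\lambda)
=\frac1{L^2}\min_{\lambda>0}\Big[\int u_t\log u_t\,d\sigma-tL^2\log\lambda+\log\Xi(\lambda)\Big].
\]
We show that $G$ must be large when $z$ is small, whereas fast hopping keeps $G$ small.

\emph{Step 1: the minimizer is bounded.} There is $r=r(\epsilon)\in(0,1/2)$ such that, for large $L$, the torus contains $m\ge(\ahex-\epsilon/2)L^2$ points at distances greater than $1+2r$. Moving each within a disk of radius $r$ gives $\Xi(\lambda)\ge(\lambda\pi r^2)^m$. The bracket is strictly convex in $\log\lambda$. Its minimizer $\lambda_*(t)$ is the value for which $\gamma_\lambda$ has mean size $tL^2$. It is smooth in $t$, and $\lambda_*\ge t$ by (\ref{eq:mecke}). Comparison with $\lambda=1$ gives
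\[
m\log(\lambda_*\pi r^2)-tL^2\log\lambda_*\le\log\Xi(1)\le L^2 .
\]
Since $m-tL^2\ge\epsilon L^2/2$ and $m\le2L^2$, we get $\lambda_*\le\lambda_\epsilon$ for a constant $\lambda_\epsilon$ depending only on $\epsilon$.

\emph{Step 2: a lower bound on $G$.} Take at least $L^2/36$ disjoint squares of side $3$, and let $X$ count those containing no point. Under $\gamma_{\lambda_*}$, a square is empty with probability at least $\beta=e^{-9\lambda_\epsilon}$, whatever lies outside it. Successive conditioning gives $\gamma_{\lambda_*}(e^{-X})\le e^{-\beta L^2/72}$. On the central unit square of an empty square we have $h_P=0$, so $\nu_t(X)\le z(t)L^2$. The entropy inequality $H(\nu|\gamma)\ge-\nu(X)-\log\gamma(e^{-X})$ now yields
\begin{equation}\label{eq:Glow}
G(t)\ge2\eta-z(t),\qquad \eta=\beta/144 .
\end{equation}
Let $\tau<t_0$ be the first time at which $z=\eta$. Then $G(\tau)\ge\eta$. The union bound $z(t)\ge1-\pi t$ gives $\tau>1/4$.

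\emph{Step 3: an upper bound on $G$.} Let $R\ge1$. In stage $0$, points are born with intensity $1/z+Rt$ wherever $h_P=0$, and each dies at rate $Rz$. On $[0,\tau]$, the ratio of these rates satisfies
\[
\lambda(t)=\frac tz+\frac1{Rz^2}\le\bar\lambda:=\frac2\eta+\frac1{\eta^2}.
\]
The process is contained in the one that accepts every birth. At each time, the latter is Poisson with intensity at most $\bar\lambda$. The density $u_t$ is at most the correlation function of this Poisson process, so $u_t(P)\le\bar\lambda^{|P|}$. Taking $\lambda=1$ in the definition of $G$ gives $G(1/8)\le1+\log\bar\lambda$.

On $[1/8,\tau]$, the density $u_t$ is also bounded below by a positive constant depending on $R$ and $L$. To see this, consider the paths on which the points of $P$ are born and nothing else happens. We may therefore differentiate the entropy under the integral. By (\ref{eq:ode}) and (\ref{eq:mecke}),
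\[
\frac d{dt}\nu_t(f)=Rz\iint\big(\lambda(t)u_t(P)-u_t(P+y)\big)\nabla_yf(P)\,dy\,d\sigma .
\]
Use this with $f=\log u_t$ and with $f(P)=|P|$, whose mean has derivative $L^2$. We get
\[
\frac d{dt}\int u_t\log u_t\,d\sigma=-Rz\,\mathcal E_{\lambda(t)}(\nu_t)+L^2\log\lambda(t).
\]
Lemma \ref{lem:lsi} with $\kappa=\eta/2$ gives $\mathcal E_{\lambda(t)}(\nu_t)\ge L^2(G-\eta/2)/C$ for large $L$. Since $\lambda_*$ is a minimizer, on $[1/8,\tau]$ we have
\[
G'=-\frac{Rz}{L^2}\,\mathcal E_{\lambda(t)}(\nu_t)+\log\frac{\lambda(t)}{\lambda_*(t)}
\le-\frac{R\eta}C\Big(G-\frac\eta2\Big)+\log(8\bar\lambda).
\]
Integrating,
\[
G(\tau)\le\frac\eta2+(1+\log\bar\lambda)\,e^{-R\eta/(8C)}+\frac{C\log(8\bar\lambda)}{R\eta}.
\]
The constants $\eta$, $\bar\lambda$ and $C$, and the required size of $L$, depend only on $\epsilon$. For $R\ge R_0(\epsilon)$ the right side is less than $\eta$, which contradicts Step 2. Hence $t_0>\ahex-\epsilon>1$.

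Finally, the Lipschitz property of $T$ and (\ref{eq:Tb}) give
\[
T_{t_0}(\rho)-T_{\ahex}(\rho)\le\frac{2\epsilon\rho}{t_0\ahex}\le2\epsilon\big(T_{\ahex}(\rho)+1\big).
\]
Since $T_{\ahex}\le T_{\alpha_L}$, Theorems \ref{th:opt} and \ref{th:br} imply (\ref{eq:final}).
\end{IEEEproof}

\textbf{Remark}. Three points concern implementation: i) a hop moves to an idle channel, so it raises the interference of no SAP, in contrast with logit learning; ii) the start-up needs only the local interference level of each channel, and no positions; iii) the mean number of sensing attempts in Step 2 of Algorithm 1 is at most $(1+o(1))R\rho$ per held channel, whatever the size of the region.

\section{Numerical Values and Discussion}
Table \ref{tab} evaluates the formulas for a large region. It is not a simulation. The middle row uses the measured value $\arsa\approx0.6966$ from \cite{ZT}.

\begin{table}[h]
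\centering
\caption{Interference per channel use, $I/W$}\label{tab}
\begin{tabular}{l|ccccc}
\hline
Load density $\rho$ & 1 & 2 & 5 & 10 & $\rho\to\infty$\\
\hline
Optimum, approached by Algorithm 1 for large $R$ & 0 & 0.85 & 3.38 & 7.69 & $0.866\rho$\\
Upper bound for Algorithm 1 with $R=0$ & 0.61 & 1.91 & 6.20 & 13.37 & $1.436\rho$\\
Random selection, and the NE bound of \cite{Xu} & 3.14 & 6.28 & 15.71 & 31.42 & $3.142\rho$\\
\hline
\end{tabular}
\end{table}

Under heavy load, the first and the last rows are both asymptotically attained by equilibria of the same network. The start-up thus matters by a factor of up to $2\pi/\sqrt3$. By Lemma \ref{lem:ratchet}, it is enough to organize the cells that arrive before the first conflicts, because later best responses preserve their reuse density.

The scope of the results is as follows. The lower bound in Theorem \ref{th:opt} and part i) of Theorem \ref{th:poa} hold for any number of channels. All other performance statements let $M\to\infty$ with $L$, $\rho$ and $R$ fixed, and we give no rate of convergence. In particular, they do not cover the five-channel simulations of \cite{Xu}. Our proofs use the uniform deployment and the wrap-around. The value of $R_0$ that they provide is far too large for design use. We do not analyze BR started from a random full profile, and we do not claim that the bound $\ahex/\arsa$ is tight.

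\section{Conclusion}
We studied the load-aware spectrum access game on uniformly dense networks with wrap-around and many channels. The optimum is governed by the hexagonal packing density, and the heavy-load price of anarchy tends to $2\pi/\sqrt3$. Best response from a silent start, with random order and tie-breaking, has a strictly smaller heavy-load ratio. With hops to idle channels during the start-up, it approaches the optimum at every load. Extensions to a fixed number of channels and to non-uniform deployments remain open.

\end{document}
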